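\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\cir}{circ}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Linear vector optimization is universal\\ for up to three objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sets that can be described by small linear vector optimization problems with two or three objectives are characterized, up to a quasi-polynomial change of size. If the weighted sum scalarizations of a compact convex set in $\R^3$ are evaluated to accuracy $\eps^2$ by a Boolean circuit of size $N$, then the set is within $\eps$ of the image of a linear problem with $2^{O(\log^2N)}$ constraints. Rational polytopes are represented exactly. The converse holds with a polynomial loss. In particular, every convex problem with three objectives whose scalarizations are solvable in polynomial time has a linear counterpart of size quasi-polynomial in its input length and $\log(1/\eps)$. Applications to semidefinite and combinatorial problems are given.
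\end{abstract}

\section{Introduction}

A linear vector optimization problem is a compressed description of its upper image. The Benson type algorithms of Hamel, L\"ohne and Rudloff \cite{HLR} expand this description into lists of points and of half spaces, either exactly or up to an error $\eps$. The same methods produce such lists for convex problems \cite{LRU}. For a curved frontier with $q$ objectives the lists have length of order $\eps^{-(q-1)/2}$, however easy the scalar problems may be. This raises the question of what the linear model can express. Which upper images come from \emph{small} linear problems, and how much is gained by admitting nonlinear convex ones?

Since upper images are projections of polyhedra (see \cite{LW} for the precise equivalence), this is a question about extended formulations in a fixed dimension. Ben-Tal and Nemirovski \cite{BN} approximate a disc by the projection of a system of $O(\log(1/\eps))$ inequalities. Their construction folds the disc along its symmetries, and so do the later ones for regular polygons and for cyclic polytopes with equally spaced parameters \cite{BFMP,FRT,KP}. Without such structure, the general bounds we know of are powers of the number $v$ of vertices: $O(v^{2/3})$ for all polygons \cite{Shi}, and $O(\sqrt v)$ for polygons inscribed in a circle and for random polytopes \cite{KSZ}. A counting argument shows that some polygons with small integer coordinates need nearly $\sqrt v$ inequalities \cite{FRT}. It does not tell which ones.

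In this article we answer the question for $q\le3$, up to quasi-polynomial bounds: \emph{the only obstruction to a small linear description is the computational difficulty of the scalarizations.} If a circuit of size $N$ evaluates them, then $2^{O(\log^2N)}$ linear constraints suffice (Theorem \ref{th_main}). No symmetry, smoothness or algebraic structure is assumed. For a fixed set whose scalarizations are solvable in polynomial time, the size is $2^{O((\log\log(1/\eps))^2)}$. For rational polytopes the representation is exact (Theorem \ref{th_exact}). Thus, for polygons and three-dimensional polytopes with short rational coordinates, extension complexity is quasi-polynomially equivalent to circuit complexity. In growing dimension no such equivalence holds, as the matching polytope shows \cite{Rot17}.

It is classical that a linear program can evaluate a circuit on a $0/1$ input \cite{Val}. This is not enough here, because a linear problem also contains mixtures of inputs, and the error caused by mixing may double at every gate. The proof therefore has three ingredients. The first is a simulation of circuits in which this error grows only by a factor of two altogether. The second is a saddle function that lies halfway between the upper image and the lower image of geometric duality \cite{HLR,HeyLoe}. It reduces the near incidence of a point and a supporting plane to the crossing of two segments in a tiled square. The third is a telescoping sum over accuracy levels, in which the errors at one level are paid for by the slack gained at the level before.

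Section 2 collects notation. Section 3 states the main results and proves the converse direction. The three ingredients occupy Sections 4, 5 and 6, and Section 7 contains applications.

\section{Preliminaries}

All constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute. A quantity is \emph{quasi-polynomial} in $n$ if it is at most $2^{(\log n)^{O(1)}}$. Circuits are Boolean with fan-in at most two, and their size is the number of gates, inputs included. The symbol $[\,\cdot\,]$ around a statement denotes its truth value.

A \emph{matrix} is a real function $X(a,y)$ on a product of two sets, which may be infinite. Numbers are identified with constant matrices. Products of such matrices are taken entrywise. We write $X\preceq_rY$ if
\[
Y(a,y)-X(a,y)=\sum_{i=1}^ru_i(a)v_i(y)
\]
with non-negative functions $u_i,v_i$. When such relations are added or chained, the indices add. Multiplication by a matrix $Z\succeq_s0$ multiplies the index by $s$. Substituting functions for $a$ and for $y$ does not change it. A non-negative matrix $X$ with at most $r$ different rows satisfies $X\succeq_r0$. If $|u|\le\mu$ and $|v|\le\nu$, then
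\begin{equation}\label{eq_one}
-\mu\nu\preceq_2u(a)v(y)\preceq_2\mu\nu,
\end{equation}
because $2(\mu\nu+uv)=(\mu+u)(\nu+v)+(\mu-u)(\nu-v)$.

A \emph{protocol} is a deterministic conversation between Alice, who knows $a$, and Bob, who knows $y$. Their computing power is unlimited. A protocol with at most $s$ bits partitions the pairs $(a,y)$ into at most $2^s$ product sets, called \emph{rectangles}, one for each transcript. If $X\preceq_rY$ holds on each of them, then $X\preceq_{2^sr}Y$.

\begin{proposition}[\cite{Yan}]\label{pr_yan}
Suppose that $w^Ty-\gamma(w)\succeq_r0$, where $w$ ranges over a set $E\subseteq\R^q$ and $y$ over a non-empty set $K_0\subseteq\R^q$. Then some system of at most $3r+2q$ linear inequalities in $r+q$ variables has a projection $Q$ with
\[
\conv K_0\subseteq Q\subseteq\{y\mid\forall w\in E:\ w^Ty\ge\gamma(w)\}.
\]
\end{proposition}
\begin{proof}
Write $w^Ty-\gamma(w)=u(w)^Tv(y)$. Consider the pairs $(y,v)$ with $v\ge0$ and $w^Ty-\gamma(w)=u(w)^Tv$ for all $w\in E$. These equations are consistent, so at most $r+q$ of them imply the others. Project onto $y$.
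\end{proof}

\section{Upper images and circuits}

We measure a convex set in two ways, by linear problems and by circuits, and state that the two measures are equivalent.

\subsection{Problem setting and main results}

For $B\in\R^{m\times n}$, $b\in\R^m$, $P\in\R^{q\times n}$ and an ordering cone $C$, consider
\begin{equation}\tag{P}\label{p}
\text{minimize } Px \text{ with respect to }\le_C\text{ over } S=\{x\in\R^n\mid Bx\ge b\}.
\end{equation}
Its image is $P[S]$ and its upper image is $P[S]+C$. We approximate images, which takes care of all ordering cones at once. Let $K\subseteq[0,1]^q$ be non-empty, compact and convex. The optimal value of the weighted sum scalarization with weight $w$ is
\[
\phi_K(w)=\min_{y\in K}w^Ty.
\]

\begin{definition}
For $\eps\ge0$, let $\lin(K,\eps)$ be the least number $m$ of constraints of a problem \eqref{p} with
\[
K\subseteq P[S]\subseteq K+[-\eps,\eps]^q.
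\]
For $\eps=2^{-L}$ with a positive integer $L$, let $\cir(K,\eps)$ be the least size of a circuit that maps every $w\in[-1,1]^q\cap\eps\Z^q$ to a number within $\eps$ of $\phi_K(w)$. Input and output are written in binary fixed point notation.
\end{definition}

\begin{theorem}\label{th_main}
Let $q\le3$, $\eps=2^{-L}$ and $N=\cir(K,\eps^2)$. Then
\[
\lin(K,\eps)\le2^{O(\log^2N)}.
\]
\end{theorem}

\begin{theorem}\label{th_exact}
There is an absolute integer constant $c$ with the following property. Let $q\le3$, let $K\subseteq[0,1]^q$ be a polytope whose vertex coordinates are fractions with denominators at most $2^\ell$, $\ell\ge1$, and let $N=\cir(K,2^{-c\ell})$. Then
\[
\lin(K,0)\le2^{O(\log^2N)}.
\]
\end{theorem}

Both theorems are proved in Section \ref{sec_con}.

\subsection{From linear problems to circuits}

The converse would be immediate if the data of \eqref{p} were short rationals. Arbitrary real data are handled by the rounding argument of Rothvo{\ss} \cite{Rot13}, which we adapt.

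\begin{proposition}\label{pr_conv}
Let $q\le3$, $\eps=2^{-L}$ with $L\ge4$, and $m=\lin(K,\eps)$. Then $\cir(K,8\eps)\le(m+L)^{O(1)}$.
\end{proposition}
\begin{proof}
Let $Q=P[S]\subseteq[-1,2]^q$ be as in the definition, and let $w$ range over $[-1,1]^q\cap\eps\Z^q$. For each vertex $y$ of $Q$ fix a preimage $x\in S$ and put $v(y)=Bx-b\ge0$. Linear programming duality provides $u(w)\ge0$ with
\[
w^Ty-\phi_Q(w)=u(w)^Tv(y).
\]
Delete the coordinates in which all $v(y)$ vanish, and rescale the others so that $\max_yv_i(y)=1$. Then $u_i(w)\le9$. The vectors $t(w)=(w,-\phi_Q(w),-u(w))$ are orthogonal to all $(y,1,v(y))$. Among them choose a basis $t_1,\dots,t_d$ of their span with maximal volume. Then $d\le m+4$, and by Cramer's rule each $t(w)$ is a combination of the $t_i$ with coefficients in $[-1,1]$.

Let $\theta$ be the largest power of two with $2(m+7)^2\theta\le\eps$. Round the entries of $t_i$ to multiples of $\theta$, obtaining $\tilde t_i$. Let $Q'$ be the set of all $y\in[-1,2]^q$ for which some $v$ with entries in $[0,1]$ satisfies
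\[
|\tilde t_i^{\,T}(y,1,v)|\le(m+7)\theta\qquad(i=1,\dots,d).
\]
Then $Q\subseteq Q'$. Every such pair has $|t(w)^T(y,1,v)|\le2d(m+7)\theta\le\eps$, whence $w^Ty\ge\phi_Q(w)-\eps$. So $|\phi_{Q'}(w)-\phi_K(w)|\le4\eps$. The value $\phi_{Q'}(w)$ is that of a linear program of bit length $(m+L)^{O(1)}$, and can be computed in polynomial time \cite{GLS}.
\end{proof}

The set $Q'$ also shows that the data of the problem in Theorem \ref{th_main} can be taken to have $O(L+\log m)$ bits each, if $\eps$ is replaced by $O(\eps)$.

\begin{corollary}\label{co_iff}
Let $q\le3$. Then $\lin(K,2^{-L})$ is quasi-polynomial in $L$ if and only if $\cir(K,2^{-L})$ is. For a sequence of polytopes $K_\ell$ as in Theorem \ref{th_exact}, $\lin(K_\ell,0)$ is quasi-polynomial in $\ell$ if and only if $\cir(K_\ell,2^{-c\ell})$ is.
\end{corollary}

\section{Comparing two runs of a circuit}

If a circuit gives different outputs on $\lambda,\mu\in\{0,1\}^n$, then their Hamming distance $H(\lambda,\mu)$ is at least one. We need a version of this trivial fact for the relation $\preceq$. Hrube\v{s} proved such statements for formulas \cite{Hru12}, and for circuits with a factor in front of $H$ that may be exponentially large \cite{Hru20}. The point of the next result is that the factor is a constant. The use of multilinear fingerprints is borrowed from interactive and no-signaling proofs \cite{FL,KRR}.

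\begin{proposition}\label{pr_circ}
If $\chi:\{0,1\}^n\to\{0,1\}$ has a circuit of size $N\ge2$, then
\[
[\chi(\lambda)\ne\chi(\mu)]\preceq_r2H(\lambda,\mu)\qquad\text{with } r=2^{O(\log^2N)}.
\]
\end{proposition}
\begin{proof}
Throughout the proof, $\preceq$ has an index $2^{O(\log^2N)}$. Number the gates $1,\dots,N$ in an order of evaluation. Let $v_s(\lambda)$ be the value of gate $s$, and let $d_s=[v_s(\lambda)\ne v_s(\mu)]$. Put $m=\lceil\log_2N\rceil$, choose a prime field $\F$ with $10mN\le|\F|\le20mN$, and let $\gamma=m/|\F|$. Assign to the gates different multilinear monomials $\omega_s$ in $m$ variables. For $z\in\F^m$ and $0\le t\le N$ put
\[
h_t(\lambda,z)=\sum_{s\le t}v_s(\lambda)\,\omega_s(z),\qquad
D_t=|\F|^{-m}\sum_{z\in\F^m}[h_t(\lambda,z)\ne h_t(\mu,z)].
\]
Note that $|\F|^m=2^{O(\log^2N)}$. We first show
\begin{equation}\label{eq_spread}
(1-\gamma)d_s\preceq D_t\qquad(s\le t).
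\end{equation}
Substitute values for $z_1,\dots,z_i$ in $h_t$. Let $c_i$ be the coefficient, in the resulting polynomial, of the part of $\omega_s$ that involves $z_{i+1},\dots,z_m$. Thus $c_0=v_s$ and $c_m=h_t$. For fixed $z_1,\dots,z_{i-1}$ we have $c_i=e+z_ie'$, where $e,e'$ are functions of the input and $c_{i-1}$ is one of them. Two different affine functions on $\F$ agree at most once. Hence the matrix
\[
\frac1{|\F|}\sum_{z_i\in\F}[c_i(\lambda)\ne c_i(\mu)]-\Bigl(1-\frac1{|\F|}\Bigr)[c_{i-1}(\lambda)\ne c_{i-1}(\mu)]
\]
is non-negative. Its row is determined by $(e(\lambda),e'(\lambda))$, so it has at most $|\F|^2$ different rows. Averaging over $z_1,\dots,z_{i-1}$ and chaining over $i$ gives \eqref{eq_spread}, as $(1-1/|\F|)^m\ge1-\gamma$.

Multiply \eqref{eq_spread} by $d_s\succeq_20$, use $d_s^2=d_s$, and then apply \eqref{eq_spread} once more. This yields
\begin{equation}\label{eq_miss}
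(1-D_t)d_s\preceq\gamma d_s\preceq2\gamma D_t\qquad(s\le t).
\end{equation}
Suppose that gate $t+1$ reads the gates $s,s'\le t$. For fixed $z$, write $n_t=[h_t(\lambda,z)\ne h_t(\mu,z)]$. Then $n_{t+1}\le n_t+(1-n_t)(d_s+d_{s'})$, and the difference of the two sides has at most $4|\F|$ different rows. Averaging over $z$ and using \eqref{eq_miss}, we obtain
\[
D_{t+1}\preceq D_t+(1-D_t)(d_s+d_{s'})\preceq(1+4\gamma)D_t.
\]
For an input gate we get $D_{t+1}\preceq D_t+d_{t+1}$ in the same way. Since $D_0=0$, chaining these $N$ relations gives $D_N\preceq(1+4\gamma)^NH$. Now apply \eqref{eq_spread} to the output gate. We have $\gamma\le1/(10N)$, so $(1+4\gamma)^N/(1-\gamma)\le e^{0.4}/0.9<2$.
\end{proof}

\section{A saddle function between upper and lower image}\label{sec_sad}

This section contains the geometric part of the proof. Fix $K\subseteq[0,1]^3$, $\eps=2^{-L}$ and $N=\cir(K,\eps^2)\ge L$. We assume that $L$ exceeds a suitable absolute constant. Let $M$ be the power of two with $32L\le M<64L$, and put
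\[
\sigma=\frac1{16M},\qquad\eta=M^{-3},\qquad\tau_k=M^{-k}.
\]
Let $\bar k\le L$ be the least $k$ with $8\tau_k\le\eps$. A function is called \emph{easy} if it has a circuit of size $N^{O(1)}$. This applies to anything computed in time $L^{O(1)}$ with calls to the given circuit.

\subsection{The saddle function}

For $(p,x)\in\R^2$ define
\[
g(p,x)=\sigma\max_{0\le r\le1}\bigl(\phi_K(p,r,1)-rx\bigr)-\dist(p,[0,2])+\dist(x,[0,2]).
\]
The lower image is described by $\phi_K$, and the upper image by its conjugate. Here only one of the two weights is conjugated. The function $g$ is concave in $p$, convex in $x$, and $2$-Lipschitz in each variable.

At points of $[-2,4]^2$ with $O(L)$ binary digits there is an easy approximation $\tilde g$ with
\begin{equation}\label{eq_delta}
|\tilde g-g|\le O(L\eps^2)\le\eta\tau_{\bar k}.
\end{equation}
Indeed, by homogeneity the given circuit evaluates $\phi_K(p,r,1)$ within $O(\eps^2)$. Perform $O(L)$ steps of ternary search in $r$. By concavity, each discarded third lowers the maximum by at most $O(\eps^2)$.

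Alice holds $a=(p_a,r_a)\in[0,1]^2$. Bob holds $y\in K$, and we write $x_y=y_2$. They know, respectively, the affine functions
\[
l_a(x)=\sigma\bigl(\phi_K(p_a,r_a,1)-r_ax\bigr),\qquad l_y(p)=\sigma(py_1+y_3),
\]
and the convex functions
\[
s_a(x)=g(p_a,x)-l_a(x)\ge\dist(x,[0,2]),\qquad s_y(p)=l_y(p)-g(p,x_y)\ge\dist(p,[0,2]).
\]
The matrix to be factorized is
\begin{equation}\label{eq_W}
W(a,y)=l_y(p_a)-l_a(x_y)=s_y(p_a)+s_a(x_y).
\end{equation}
It equals $\sigma(w^Ty-\phi_K(w))$ for $w=(p_a,r_a,1)$, and so $0\le W\le3\sigma$. Up to normalization, this is the coupling function of geometric duality. Replacing $g$ by $-g$ and exchanging the two variables exchanges the roles of the players.

\subsection{Tiles}

In the rest of this section, $\tau$ is one of $\tau_0,\dots,\tau_{\bar k}$. For $z=(p,x)$ and $t\ge0$ let
\[
\Delta_1(z;t)=2g(p,x)-g(p+t,x)-g(p-t,x),\qquad
\Delta_2(z;t)=g(p,x+t)+g(p,x-t)-2g(p,x).
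\]
These functions are non-negative and convex in $t$ and vanish at $t=0$. Hence $\Delta_i(z;t)/t$ is non-decreasing. For $z\in\Omega:=[0,2)^2$ we have $2t-2\le\Delta_i(z;t)\le4t$. So there are unique numbers $\alpha(z),\beta(z)\in[\tau/4,3/2]$ with
\[
\Delta_1(z;\alpha(z))=\Delta_2(z;\beta(z))=\tau.
\]
For $\kappa\ge1$,
\begin{equation}\label{eq_scale}
\Delta_1(z;t)\le\kappa\tau\quad\Longrightarrow\quad\alpha(z)\ge t/\kappa,
\end{equation}
and likewise for $\Delta_2$ and $\beta$. A function is \emph{bi-affine} if it is affine in each variable.

\begin{proposition}\label{pr_flat}
Let $z\in\Omega$ and $Z=[-\alpha(z),\alpha(z)]\times[-\beta(z),\beta(z)]$. There is a bi-affine function $G$ with $|g-G|\le4\tau$ on $z+Z$. If $z'\in\Omega\cap(z+\frac1{64}Z)$, then $\alpha(z')/\alpha(z)$ and $\beta(z')/\beta(z)$ lie in $[1/32,32]$.
\end{proposition}
\begin{proof}
Add the second differences $\Delta_1(\cdot\,;\alpha(z))$ at the midpoints of the two horizontal sides of $z+Z$ and $\Delta_2(\cdot\,;\beta(z))$ at the midpoints of the two vertical sides. The corner values cancel, and the sum is $2\Delta_1(z;\alpha(z))+2\Delta_2(z;\beta(z))=4\tau$. So each of the four is at most $4\tau$. Let $G$ interpolate $g$ at the corners. A convex or concave function deviates from its chord by at most twice the deviation at the midpoint. Thus $|g-G|\le4\tau$ on the boundary. In the interior, convexity in $x$ gives the upper bound and concavity in $p$ the lower bound.

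For $z'\in\Omega\cap(z+\frac12Z)$ it follows that $\Delta_1(z';\alpha(z)/2)\le16\tau$. So $\alpha(z')\ge\alpha(z)/32$, and likewise for $\beta$. If $z'\in z+\frac1{64}Z$, these bounds allow us to repeat the argument with $z$ and $z'$ exchanged.
\end{proof}

A \emph{cell} is a product $T=I\times J\subseteq\Omega$ of intervals of the form $[i2^j,(i+1)2^j)$ with $i,j\in\Z$. Its \emph{shape} consists of its width $|I|$ and its height $|J|$, and $|T|$ is its area. We write $T(\xi,\zeta)=(\min I+\xi|I|,\min J+\zeta|J|)$ and call $\xi,\zeta$ \emph{local coordinates}.

\begin{proposition}\label{pr_tile}
There is a partition of $\Omega$ into cells, called tiles, such that every tile $T=I\times J$ and every $z\in T$ satisfy
\[
|I|=\Theta(\alpha(z)),\quad|J|=\Theta(\beta(z)),\quad|I|\le\alpha(z)/16,\quad|J|\le\beta(z)/16.
\]
The tile containing a point with $O(L)$ binary digits is an easy function of that point.
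\end{proposition}
\begin{proof}
For such a point $z_0$, let $\tilde\alpha(z_0)$ be the largest power of two $t\le2$ for which $\Delta_1(z_0;t)$, computed from $\tilde g$, is at most $3\tau/4$. Then $\alpha(z_0)/4\le\tilde\alpha(z_0)\le\alpha(z_0)$. Define $\tilde\beta$ similarly. Call a cell $I\times J$ with lower left corner $z_0$ \emph{good} if both $|I|/\tilde\alpha(z_0)$ and $|J|/\tilde\beta(z_0)$ lie in $[2^{-19},2^{-6}]$.

Proposition \ref{pr_flat} has two consequences. First, each $z\in\Omega$ lies in a good cell, namely the one with $|I|/\alpha(z)$ and $|J|/\beta(z)$ in $(2^{-14},2^{-13}]$. Second, these two ratios lie in $[2^{-26},2^{-1}]$ for every point $z$ of every good cell. So corresponding sides of intersecting good cells differ by a factor of at most $2^{25}$.

Given $z$, take the good cell of lexicographically least shape that contains $z$. Divide it into $2^{25}\times2^{25}$ equal cells, and let the tile of $z$ be the one containing $z$. A good cell that meets this tile contains it. Hence all its points have the same tile, and we have a partition. Only $O(L^2)$ shapes need to be examined.
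\end{proof}

For a tile $T$, let $G_T$ be the bi-affine function whose values at the corners of $T$ are those of $\tilde g$, rounded down to multiples of $\tau$. Then
\begin{equation}\label{eq_lip}
\text{$g-G_T$ is bounded by $O(\tau)$ and is $O(\tau)$-Lipschitz in local coordinates}
\end{equation}
on the closure of $T$. To see this, take $G$ from Proposition \ref{pr_flat} for a point of $T$. The function $g-G$ is concave-convex and bounded by $4\tau$ on the threefold enlargement of $T$, and $G-G_T$ is bi-affine with corner values $O(\tau)$.

Bob's \emph{list} $\Li(y)$ consists of the tiles that contain a point $(p,x_y)$ with $s_y(p)\le\tau$. We fix one such \emph{base point} in each of them. Alice's list $\Li(a)$ is defined by the points $(p_a,x)$ with $s_a(x)\le\tau$. The next statement holds for her as well, with the roles exchanged.

\begin{proposition}\label{pr_list}
Let $E=\{p\mid s_y(p)\le2\tau\}$. Let $T=I\times J\in\Li(y)$ have the base point $z=(p,x_y)$, and let $u$ be the distance from $p$ to the nearer end of the interval $E$.
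\begin{itemize}
\item[(i)] We have $|I|=\Theta(u)$ and $|I|\le u/8$. The list has $O(1)$ tiles of each width and $O(L)$ tiles in all.
\item[(ii)] For every $p'\in E$, we have $\Delta_2((p',x_y);\beta(z))\le5\tau(1+|p'-p|/u)$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Since $\Delta_1(z;t)=s_y(p+t)+s_y(p-t)-2s_y(p)$, we have $\Delta_1(z;u)\le4\tau$ and, by convexity, $\Delta_1(z;2u)\ge4\tau-3s_y(p)\ge\tau$. So $u/4\le\alpha(z)\le2u$, and Proposition \ref{pr_tile} applies. The intervals $I$ in the list are disjoint, each lies within $O(|I|)$ of an end of $E$, and there are $O(L)$ possible widths.

(ii) With $t=\beta(z)$, the function
\[
F(p')=\Delta_2((p',x_y);t)-2s_y(p')+4\tau=g(p',x_y+t)+g(p',x_y-t)-2l_y(p')+4\tau
\]
is concave. On $E$ it is at least $\Delta_2((p',x_y);t)\ge0$, and $F(p)\le5\tau$. The point $p$ lies between $p'$ and one of the points $p\pm u\in E$. Hence $F(p)\ge F(p')\,u/(u+|p'-p|)$.
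\end{proof}

\subsection{Selecting the common tile}

If $W(a,y)\le\tau$, then the tile containing $(p_a,x_y)$ belongs to both lists. The players have to single it out without any error, and the reason for discarding another tile must be checkable from that tile alone.

\begin{proposition}\label{pr_sel}
There is a protocol with $O(\log^2L)$ bits at whose end each player has marked at most one tile of his or her list. The transcript determines $O(\log L)$ easy functions from tiles to $\{0,1\}$, called tests, with the following property. If $T\in\Li(a)$ and $T'\in\Li(y)$ agree on all tests, then both are marked.
\end{proposition}
\begin{proof}
Initially all tiles of both lists are \emph{survivors}. Each test will accept all survivors of one of the players, and the other player discards the tiles it rejects. By induction, two tiles $T,T'$ that agree on all tests are never discarded. It suffices to reach a state in which each player has at most one survivor. If a player has none, he or she says so, and the last test rejects everything.

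\emph{Step 1: restriction to one end.} Bob announces the power of two $\lambda$ with $|E|/8<\lambda\le|E|/4$. Alice announces $\lfloor p_a/\lambda\rfloor$ modulo $16$. The test accepts $I\times J$ if $|I|>\lambda$ or if $\lfloor\min I/\lambda\rfloor$ has this residue. It accepts all tiles of Alice. The tiles of Bob have $|I|<\lambda$, and $E$ meets at most nine of the intervals $[i\lambda,(i+1)\lambda)$. So the base points of his survivors are now within $|E|/4$ of each other. One end of $E$ is therefore at distance at least $|E|/4$ from all of them. The other end is then within $4u=O(|I|)$ of each. Consequently,
\begin{equation}\label{eq_close}
\operatorname{diam}(I\cup I')=O(|I|+|I'|)\quad\text{for any two survivors $I\times J$, $I'\times J'$ of Bob.}
\end{equation}
The step is repeated with the roles exchanged.

Let $T=I\times J$ and $T'=I'\times J'$ be survivors of Alice with base points $z,z'$ and $|J|\le|J'|$. Her versions of \eqref{eq_close} and Proposition \ref{pr_list} give $\Delta_1(z';\alpha(z))=O(\tau|J'|/|J|)$. By \eqref{eq_scale} there is an absolute constant $c_1$ such that
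\begin{equation}\label{eq_area}
|T|\le c_1|T'|.
\end{equation}

\emph{Step 2: discarding a third of Alice's survivors.} Let $\Gamma$ be a sufficiently large absolute constant. Suppose that Alice has more than $c_2$ survivors, where the constant $c_2$ is large in terms of $\Gamma$. She has $O(1)$ survivors of each height. So there is a power of two $h$ such that at least a third of them have height at most $h$ and at least a third have height at least $\Gamma h$. She announces $h$ and the least area $A$ in the second group. Call a tile $T=I\times J$
\[
\text{\emph{low} if $|J|\le h$ and $|T|\le c_1A$,}\qquad\text{\emph{high} if $|J|\ge\Gamma h$ and $|T|\ge A$.}
\]
By \eqref{eq_area}, at least a third of her survivors are low and at least a third are high. If Bob has no low survivor, he says so, and the test ``not low'' completes the step. Otherwise he picks a low survivor $T^\circ=I^\circ\times J^\circ$ and announces its shape. Put $h^\circ=|J^\circ|$.

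\emph{Claim.} There is an easy function $\mathcal Z$, depending only on the announced numbers, which assigns to each high tile $T=I\times J$ a set of $O(1)$ integers $j$ with $[jh,(j+1)h)\subseteq J$, such that $\lfloor x_y/h\rfloor\in\mathcal Z(T)$ whenever $T$ is a survivor of Bob.

To prove this, let $T$ be a high survivor of Bob with base point $z$. Put $p^\circ=\min I^\circ\in E$ and $z^\circ=(p^\circ,x_y)\in T^\circ$. Let $t=\beta(z)\ge16|J|$ and $t^\circ=\beta(z^\circ)=\Theta(h^\circ)$. As $|J|\ge\Gamma h^\circ$, we have $t^\circ+2h^\circ\le|J|$. Proposition \ref{pr_list} and \eqref{eq_close} give
\begin{equation}\label{eq_kink}
\frac{\tau}{t^\circ}\le\frac{\Delta_2(z^\circ;t)}{t}\le O(\tau)\,\frac{1+|I^\circ|/|I|}{|J|},
\end{equation}
with a constant independent of $\Gamma$. If $|I^\circ|\le|I|$, this yields $|J|=O(h^\circ)$, which is impossible for large $\Gamma$. So $|I^\circ|>|I|$. By \eqref{eq_close}, $p^\circ$ is then one of $O(1)$ multiples of $|I^\circ|$ that can be read off from $I$. Moreover, $|T^\circ|\le c_1|T|$ shows that the right side of \eqref{eq_kink} is $O(\tau/h^\circ)$.

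Consider the convex function $\psi=g(p^\circ,\cdot)$ and its non-decreasing increments
\[
d_i=\psi((i+1)h^\circ)-\psi(ih^\circ),
\]
for those $i$ for which $[ih^\circ,(i+1)h^\circ)$ lies in the interval with the same center as $J$ and three times its length. On $[x_y-t/2,x_y+t/2]$ the slope of $\psi$ varies by at most $2\Delta_2(z^\circ;t)/t$. So the total increase of the $d_i$ is $O(\tau)$. On the other hand, the slopes to the right of $x_y+t^\circ$ exceed those to the left of $x_y-t^\circ$ by at least $\tau/t^\circ$. So there are indices $i_-<i_+$ in the range, both within $O(1)$ of $x_y/h^\circ$, with $d_{i_+}-d_{i_-}\ge4c_3\tau$. Here $c_3>0$ is an absolute constant, which we take to be a power of two.

This suggests the following procedure for an arbitrary high tile. If $|I^\circ|\le|I|$, return the empty set. Otherwise try each candidate for $p^\circ$, with increments $\tilde d_i$ computed from $\tilde g$. List the multiples $\theta$ of $c_3\tau$ that lie above the first and below the last increment. Skip the candidate if their number exceeds the constant bound just obtained. For each $\theta$, find by bisection an index $i$ with $\tilde d_i<\theta\le\tilde d_{i+1}$. Collect all $j$ within a suitable constant of $ih^\circ/h$ for which $[jh,(j+1)h)\subseteq J$.

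For Bob's survivor and the true $p^\circ$, some $\theta$ lies in $[d_{i_-}+c_3\tau,d_{i_+}-c_3\tau]$. By \eqref{eq_delta} the bisection for this $\theta$ returns an index in $[i_-,i_+)$. Since $h^\circ\le h$, the integer $\lfloor x_y/h\rfloor$ is collected. This proves the claim.

For a low tile put $\mathcal Z(T)=\{\lfloor\min J/h\rfloor\}$. The intervals $J$ in Alice's list are disjoint. Hence no integer belongs to $\mathcal Z(T)$ for both a low and a high survivor of hers. Together these sets contain $O(L)$ integers with $O(L)$ bits, and the product of their non-zero differences has $O(L^3)$ bits. She can therefore announce a prime $\pi\le L^{O(1)}$ modulo which these integers are distinct. Bob announces $\lfloor x_y/h\rfloor$ modulo $\pi$. The test rejects exactly the low or high tiles $T$ for which $\mathcal Z(T)$ misses this residue class. It accepts all survivors of Bob. It rejects all low or all high survivors of Alice.

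Step 2 costs $O(\log L)$ bits. After $O(\log L)$ repetitions Alice has at most $c_2$ survivors.

\emph{Step 3: the last few tiles.} Two disjoint dyadic intervals have a binary digit that is constant on each and takes different values on them. While Alice has two survivors, she names such a digit for their intervals $J$, and Bob announces this digit of $x_y$. The test rejects the tiles on whose interval $J$ the digit constantly has the other value. After $O(1)$ rounds she has at most one survivor. She announces its shape, and the next test rejects all other shapes. Bob is left with $O(1)$ survivors, which are treated in the same way using digits of $p_a$.
\end{proof}

\section{Construction of the linear problem}\label{sec_con}

We keep the setting of Section \ref{sec_sad} and speak of tiles and lists of \emph{level} $k$ when $\tau=\tau_k$. Each level provides a substitute for $W$ that is correct if the two marked tiles coincide. We show that these substitutes, corrected by the Hamming distance of the tiles, form a decreasing chain. From now on $\preceq$ has an index $2^{O(\log^2N)}$. Put
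\[
\rho_k=\tau_{k+1}/2.
\]
Since $\eta=M^{-3}$ and $L$ is large, every error term $O(\eta\tau_k)$ below is at most $\rho_{k+1}/4$.

\subsection{One level}

The protocol of level $k$ begins with that of Proposition \ref{pr_sel}. The players then say whether they have a marked tile, and give its shape. Suppose that they have marked tiles $T_a$ and $T_y$ of the same shape. Let $\xi\in[0,1)$ be the local coordinate of $p_a$ in $T_a$, and let $\zeta\in[0,1)$ be that of $x_y$ in $T_y$. Define
\[
z_a=T_a(\xi,\zeta)=(p_a,x'),\qquad z_y=T_y(\xi,\zeta)=(p',x_y),
\]
and
\begin{equation}\label{eq_V}
V_k=\bigl(l_y(p')-G_{T_y}(z_y)\bigr)+\bigl(G_{T_a}(z_a)-l_a(x')\bigr).
\end{equation}
If $T_a=T_y$, then $z_a=z_y=(p_a,x_y)$ and $V_k=W$. In any case,
\begin{equation}\label{eq_loc}
V_k=\tau_k\bigl((1-\xi)b_0+\xi b_1+(1-\zeta)a_0+\zeta a_1\bigr).
\end{equation}
Here $\tau_kb_0,\tau_kb_1$ are the values of the first term of \eqref{eq_V} at $\xi=0,1$, and $\tau_ka_0,\tau_ka_1$ are those of the second at $\zeta=0,1$. Alice knows $\xi,a_0,a_1$ and Bob knows $\zeta,b_0,b_1$. All six numbers are $O(1)$, by \eqref{eq_lip} and Proposition \ref{pr_list}(i).

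The players exchange these numbers, rounded down to multiples of $\eta$. Let $v_k$ be the value of \eqref{eq_loc} at the rounded numbers. On each rectangle, $V_k-v_k$ is a sum of $O(1)$ products of a function of $a$ and a function of $y$, each of size $O(\eta\tau_k)$. By \eqref{eq_one},
\begin{equation}\label{eq_round}
v_k-\rho_{k+1}/4\preceq V_k\preceq v_k+\rho_{k+1}/4.
\end{equation}

A rectangle is \emph{active} if there are marked tiles of the same shape and $|v_k|\le3\rho_k/4$. In that case $-\rho_k\preceq V_k\preceq\rho_k$. A tile of known shape is specified by two integers below $2^{2L}$, that is, by a string of $n=4L$ bits. Let $H_k$ be the Hamming distance between the strings of $T_a$ and $T_y$, and define
\[
U_k=\begin{cases}V_k+3\rho_kH_k&\text{on active rectangles,}\\ \rho_k/2&\text{on all others.}\end{cases}
\]
We have $0\preceq H_k\preceq n$ and $M\ge8n$. It follows that
\begin{equation}\label{eq_U}
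-\rho_k\preceq U_k\qquad\text{and}\qquad U_{k+1}\preceq(1+3n)\rho_{k+1}\le\rho_k/2.
\end{equation}

At level $0$ we have $W\le3\sigma<\tau_0$. By \eqref{eq_W}, the tile containing $(p_a,x_y)$ is in both lists, so both players mark it. Thus $V_0=W$, $H_0=0$ and $|v_0|\le3\sigma+\rho_1/4\le3\rho_0/4$. Every rectangle is active, and
\begin{equation}\label{eq_start}
U_0=W.
\end{equation}

\subsection{From one level to the next}

\begin{proposition}\label{pr_step}
For $0\le k<\bar k$ we have $U_{k+1}\preceq U_k$.
\end{proposition}
\begin{proof}
Run the protocols of levels $k$ and $k+1$. If level $k$ is not active, the assertion is contained in \eqref{eq_U}. Suppose it is active, and let $\tilde\xi,\tilde\zeta$ be the rounded local coordinates exchanged at level $k$.

For a tile $T$ of level $k$ with the announced shape, let $\Psi(T)$ be the tile of level $k+1$ that contains $T(\tilde\xi,\tilde\zeta)$. From one level to the next, $\alpha$ and $\beta$ decrease by factors between $1$ and $M$. So the sides of a tile of level $k+1$ that meets $T$ are between $\eta$ and $O(1)$ times those of $T$. In particular, $\Psi(T)$ also contains $T(\xi,\zeta)$. The \emph{view} of $T$ consists of the following data:
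\begin{itemize}
\item[(a)] the corners of $\Psi(T)$ in the local coordinates of $T$;
\item[(b)] the values of $G_{\Psi(T)}-G_T$ at these corners;
\item[(c)] the values of the tests of level $k+1$ at $\Psi(T)$;
\item[(d)] the value of $\tilde g-G_T$ at $T(\tilde\xi,\tilde\zeta)$, rounded down to a multiple of $\eta\tau_k$.
\end{itemize}
Given the two transcripts, $\Psi$ and the view are easy functions of $T$. The view has $O(\log L)$ bits. For (a), (c) and (d) this is clear. The numbers in (b) are multiples of $\eta^2\tau_k$. They are $O(\tau_k)$, because the bi-affine function $G_{\Psi(T)}-G_T$ is $O(\tau_k)$ on $T\cap\Psi(T)$, and this set covers a constant fraction of each side of $\Psi(T)$.

The players now exchange the views of $T_a$ and $T_y$. They have used $O(\log^2L)$ bits in total, so it suffices to prove the assertion on each resulting rectangle.

\emph{The views differ.} Some fixed bit of the view differs throughout the rectangle. Proposition \ref{pr_circ} gives $1\preceq2H_k$. Hence, by \eqref{eq_U},
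\[
U_k\succeq-\rho_k+\tfrac32\rho_k=\rho_k/2\succeq U_{k+1}.
\]

\emph{The views agree.} Rewrite \eqref{eq_V} as
\[
V_k=s_y(p')+s_a(x')+(g-G_{T_y})(z_y)-(g-G_{T_a})(z_a).
\]
By (d), \eqref{eq_delta} and \eqref{eq_lip}, we get
\begin{equation}\label{eq_true}
|V_k-s_y(p')-s_a(x')|=O(\eta\tau_k)\le\rho_{k+1}/4.
\end{equation}
As $V_k\le\rho_k=\tau_{k+1}/2$, both $s_y(p')$ and $s_a(x')$ are at most $\tau_{k+1}$. So $\Psi(T_a)\ni z_a$ and $\Psi(T_y)\ni z_y$ belong to the lists of level $k+1$. By (c) and Proposition \ref{pr_sel} they are the marked tiles of that level. By (a) they have the same shape, and level $k+1$ uses the same points $z_a,z_y$ as level $k$. By (a) and (b),
\[
V_{k+1}-V_k=(G_{\Psi(T_a)}-G_{T_a})(z_a)-(G_{\Psi(T_y)}-G_{T_y})(z_y)=0.
\]

If level $k+1$ is active, apply Proposition \ref{pr_circ} to each of the $n$ output bits of $\Psi$. This gives $H_{k+1}\preceq2nH_k$. Since $2n\rho_{k+1}\le\rho_k$, we obtain $U_{k+1}\preceq U_k$.

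If level $k+1$ is not active, then $|v_{k+1}|>3\rho_{k+1}/4$. By \eqref{eq_true}, $V_{k+1}=V_k\ge-\rho_{k+1}/4$, so $v_{k+1}$ must be positive. Now \eqref{eq_round} at level $k+1$ yields
\[
U_k\succeq V_k=V_{k+1}\succeq\rho_{k+1}/2=U_{k+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
By adding zero coordinates we may assume $q=3$. For bounded $L$, a polytope with $O(1)$ facets does the job, so let $L$ be large. Chaining \eqref{eq_start}, the $\bar k\le L$ relations of Proposition \ref{pr_step}, and \eqref{eq_U} gives
\begin{equation}\label{eq_chain}
W\succeq U_{\bar k}\succeq-\rho_{\bar k}.
\end{equation}
Only the indices are added here, so the index is still $2^{O(\log^2N)}$. Since $\rho_{\bar k}/\sigma=8\tau_{\bar k}\le\eps$, we have
\[
w^Ty-\phi_K(w)+\eps\succeq0
\]
for $y\in K$ and $w\in[0,1]^2\times\{1\}$.

The weights with $\|w\|_\infty=1$ fall into $24$ classes. Each is brought to this form by a permutation of coordinates and by reflections $y_i\mapsto1-y_i$, which increase the circuit size by at most $O(L)$. So the relation holds for all these weights together. Proposition \ref{pr_yan} gives a problem \eqref{p} of the required size whose image contains $K$ and satisfies $w^Ty\ge\phi_K(w)-\eps$ whenever $\|w\|_\infty=1$. By separation, each point of the image is within $\eps$ of $K$ in the $1$-norm.
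\end{proof}

\subsection{Exact representation}

\begin{proof}[Proof of Theorem \ref{th_exact}]
Again let $q=3$. There is a number $D=2^{O(\ell)}$ such that each vertex has a common denominator at most $D$, and $K$ is defined by finitely many inequalities $w^Ty\ge\phi_K(w)$ with integers $w_i$, $\phi_K(w)$ and $1\le\|w\|_\infty\le D$. Choose $c$ even and so large that $L=c\ell/2$ is large and $2^L\ge D^3$. Restrict $y$ to the vertices, and $a$ to the normalized weights of these inequalities in one of the $24$ classes. By Proposition \ref{pr_yan} and \eqref{eq_chain}, it suffices to show $U_{\bar k}\succeq0$ on every active rectangle of level $\bar k$. We drop the index $\bar k$.

For a tile $T$, Bob's numbers $(1,\zeta,b_0,b_1)$ are given by an invertible linear map $\Phi_T$ applied to $(1,y)$. Its entries are dyadic rationals with $O(L)$ bits and are easy functions of $T$. With $\hat a=(a_0,a_1-a_0,1-\xi,\xi)$ and $\hat y=\Phi_{T_y}(1,y)$, formula \eqref{eq_loc} reads $V=\tau\,\hat a^T\hat y$. Both vectors have Euclidean norm at most a constant $c_4$. The identity $V=W$ for equal tiles is algebraic, and so
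\[
\tau\,\hat a^T\Phi_{T_a}(Y_0,Y)=\frac{\sigma}{\|w\|_\infty}\bigl(w^TY-\phi_K(w)Y_0\bigr)\qquad\text{for all }(Y_0,Y)\in\R\times\R^3.
\]
The last bracket is an integer on $\Z^4$. Since $\tau/\sigma\le2M\eps$ and $D^2\eps\le2^{-L/3}$, the vector $\hat a$ is orthogonal to every vector of norm at most $3c_4D$ in the lattice $\Phi_{T_a}\Z^4$. On the other hand, a positive multiple of $\hat y$ of norm at most $c_4D$ lies in $\Phi_{T_y}\Z^4$.

By \cite{LLL}, one can compute in polynomial time a basis $f_1,\dots,f_4$ of $\Phi_T\Z^4$ whose Gram--Schmidt vectors $f_i^*$ satisfy
\[
\|f_i\|\le2^{3/2}\|f_j^*\|\quad(i\le j),\qquad\prod_i\|f_i\|\le8\,|\det(f_1,\dots,f_4)|.
\]
Let $j$ be the largest index with $\|f_j^*\|\le c_4D$, or $0$ if there is none. Every lattice vector of norm at most $c_4D$ lies in the span of $f_1,\dots,f_j$, and these basis vectors have norm at most $3c_4D$. For $i\le j$, let $e_i(T)$ be $f_i$ scaled by a power of two to a norm in $[1/2,1)$. For $i>j$, let $e_i(T)=0$. Then $\hat a^Te_i(T_a)=0$ for all $i$. Also $\hat y=\sum_i\mu_i(y)e_i(T_y)$ with $\mu_i(y)=O(1)$, by Cramer's rule. Therefore
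\begin{equation}\label{eq_null}
V=\tau\sum_{i=1}^4\mu_i(y)\,\hat a^T\bigl(e_i(T_y)-e_i(T_a)\bigr).
\end{equation}

Add $1$ to each entry of $e_i(T)$ and write the result in binary. The expansion has $O(L)$ digits, each an easy function $\chi$ of $T$. The players exchange the digits of weight at least $\eta$. If one of them differs, then $1\preceq2H$ and $U\succeq\rho/2$ as before. Otherwise expand \eqref{eq_null} in the remaining digits, using
\[
\chi(T_y)-\chi(T_a)=(2\chi(T_y)-1)\,[\chi(T_a)\ne\chi(T_y)].
\]
By \eqref{eq_one} and Proposition \ref{pr_circ}, a digit of weight $2^{-t}$ contributes a term $\succeq-O(2^{-t}\tau)H$. The sum of these terms is $V\succeq-O(\eta\tau)H\succeq-3\rho H$. Thus $U\succeq0$.
\end{proof}

\begin{remark}
The theorems assert that the linear problem exists. We have not bounded the time needed to write it down. We do not know whether the quasi-polynomial bound can be made polynomial; it enters through Propositions \ref{pr_circ} and \ref{pr_sel}. The assumption $q\le3$ is what makes both $s_a$ and $s_y$ functions of one variable, and nothing is claimed for $q\ge4$.
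\end{remark}

\section{Applications}

For an upper image with respect to $\R^q_+$, only non-negative weights are needed. The original problem may be nonlinear or discrete.

\begin{corollary}\label{co_up}
Let $q\le3$, let $Y\subseteq[0,1]^q$ be the non-empty compact set of objective vectors of a vector optimization problem, and let $\P=\conv Y+\R^q_+$. Let $\eps=2^{-L}$. Suppose that a deterministic algorithm computes $\min_{y\in Y}w^Ty$ within $\eps^2$, for all $w\in[0,1]^q\cap\eps^2\Z^q$, in at most $t$ bit operations. Then there is a linear vector optimization problem with $2^{O(\log^2(t+L))}$ constraints whose upper image $\P'$ satisfies
\[
\P\subseteq\P'\subseteq\P-\eps(1,\dots,1)^T.
\]
\end{corollary}
\begin{proof}
The set $K=\P\cap[0,1]^q$ satisfies $K+\R^q_+=\P$ and
\[
\phi_K(w)=\min_{y\in Y}w_+^Ty+\sum_{i=1}^q\min\{w_i,0\},
\]
where $w_+$ is the positive part of $w$. Hence $\cir(K,\eps^2)\le(t+L)^{O(1)}$, and Theorem \ref{th_main} applies.
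\end{proof}

\begin{example}
Consider three linear objectives on a spectrahedron with rational data and known inner and outer balls, scaled so that the image lies in the unit cube. Let $s$ be the total bit length. The ellipsoid method \cite{GLS} gives $t=(s+L)^{O(1)}$. So the upper image agrees, up to $\eps$, with that of a linear problem with $2^{O(\log^2(s+\log(1/\eps)))}$ constraints. This cannot be obtained by approximating the feasible set, since some spectrahedra have no linear approximations of quasi-polynomial size \cite{BFPS}.
\end{example}

\begin{example}
Take a graph on $n$ nodes that has a perfect matching, and three cost functions with non-negative $\ell$-bit integer values. Let $K$ be the convex hull of the cost vectors of all perfect matchings, scaled into the unit cube. Weighted matching is solvable in polynomial time \cite{Edm}. By Theorem \ref{th_exact}, $K$ is \emph{exactly} the image of a linear problem with $2^{O(\log^2(n+\ell))}$ constraints. This problem depends on the three cost functions. A linear description that serves all cost functions at once needs $2^{\Omega(n)}$ constraints for the complete graph \cite{Rot17}.
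\end{example}

\begin{example}
Encode Boolean formulas by positive integers in a standard way. Let $A_\ell$ consist of $0$ and all $k<2^\ell$ that encode a satisfiable formula, and consider the polygon
\[
K_\ell=\conv\{(k/2^\ell,k^2/4^\ell)\mid k\in A_\ell\}.
\]
The value $\phi_{K_\ell}(w)$ is found by binary search with satisfiability queries. Conversely, $\phi_{K_\ell}(-k/2^\ell,1/2)$ equals $-k^2/(2\cdot4^\ell)$ if $k\in A_\ell$, and is larger by at least $1/(2\cdot4^\ell)$ otherwise. By Theorem \ref{th_exact} and Proposition \ref{pr_conv}, these polygons are images of bi-criteria linear problems of size quasi-polynomial in $\ell$ if and only if satisfiability has circuits of quasi-polynomial size. So an unconditional lower bound beyond that size would prove that NP has no circuits of polynomial size.
\end{example}

\end{document}
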